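\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Est}{\mathrm{Est}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Near-Optimal On-Policy Learning for Contextual Linear Optimization without Realizability or Coverage}
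\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In on-policy contextual linear optimization, a learner samples a cost prediction, solves a linear problem with it, and sees only the cost of the resulting decision. \citet{benslimane2026} bound the average squared policy-gradient norm over $T$ rounds by $\calO(T^{-1/2})$, assuming that a cost model is correctly specified and that every policy explores enough to identify it. We improve the rate to $\tO(T^{-1})$ and remove both assumptions. Given only bounded costs and a smooth policy class, a polynomial-time algorithm that always plays its current policy attains $\tO(d_w^2d_\theta/T)$, where $d_w$ and $d_\theta$ are the decision and policy dimensions. The mean cost may depend on the context arbitrarily, and importance weights may have infinite variance. The main tool is a multilevel replay estimator whose total squared gradient error is polylogarithmic in $T$ along any adaptively chosen sequence of policies on a fine grid. With a correctly specified cost model of dimension $d_\phi$, a plug-in variant attains $\calO((d_\theta+d_\phi)\log^2T/T)$. A lower bound of order $d\log T/T$, on instances whose dimensions are all of order $d$, shows that the exponent of $T$ is optimal.
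\end{abstract}

\section{Introduction}

A routing or pricing system built on the predict-then-optimize principle turns each forecast into a decision by solving a linear problem over a known feasible set. After deployment, it learns only what its own decisions cost. Each policy it tries is also used on real instances, so a guarantee should account for all the policies that are deployed.

\citet{benslimane2026} formalize this problem and analyze a hybrid of score function and plug-in gradients. Their main result (Theorem~2.2 there) is that the squared gradient norm of the expected cost, averaged over $T$ deployed policies, is $\calO(T^{-1/2})$. The analysis of the plug-in term needs two strong conditions. \emph{Realizability} places the conditional mean cost in a known parametric class. \emph{Coverage} asks the regression objective for that class to be strongly convex, uniformly over all policies. The first excludes misspecification, which is a principal motivation for decision-focused learning. The second can fail for Gaussian linear policies (Remark~\ref{rem:gauss}).

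The rate $T^{-1/2}$ is also that of stochastic gradient descent on a generic smooth objective, so it shows no gain from the linear structure. We prove that this structure by itself yields the rate $T^{-1}$, up to logarithms. At any one context, the decisions of all policies lie in a space of dimension $d_w$, so a new policy can seldom be poorly covered by the earlier ones. The difficulty is to use this fact when contexts never repeat and when the policies that supply the coverage were themselves chosen from the data.

\paragraph{Contributions.}
\textit{First}, we construct a gradient estimator from bandit feedback whose total squared error is $\tO(d_w^2d_\theta)$ along adaptively chosen policies (Proposition~\ref{prop:track}). It uses no cost model and no likelihood ratios.
\textit{Second}, gradient descent with this estimator reaches average stationarity $\tO(d_w^2d_\theta/T)$ in polynomial time (Theorem~\ref{thm:main}). This is our main result. It holds under Assumptions~1--3 of \citet{benslimane2026} alone, without their Assumptions~4--8.
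\textit{Third}, we give a sharper bound under realizability, still without coverage (Theorem~\ref{thm:plug}). A lower bound (Theorem~\ref{thm:lower}) matches the main result in the exponent of $T$. When the dimensions are comparable, it matches the realizable result up to one logarithmic factor.

\subsection{Literature review}

\paragraph{Decision-focused learning with partial feedback.}
Training a predictor on the cost of its decisions is studied by \citet{elmachtoub2022}, and smoothing an optimizer by random perturbations by \citet{berthet2020}. \citet{capitaine2026} treat the online problem with full information. \citet{hu2024} treat bandit feedback offline, with a logging policy that covers the span of the feasible set. We use the online model and the criterion of \citet{benslimane2026}.

\paragraph{Variance reduction and sample reuse in policy gradients.}
In terms of the squared gradient norm, \citet{paczolay2026} obtain $\calO(T^{-2/3})$ with no condition on importance weights. They also show that this rate is optimal in a black-box model, which, unlike ours, hides contexts and actions. The closest result in rate is that of \citet{montenegro2026}, who reuse all past trajectories and obtain a dimension-dependent $\tO(T^{-1})$. They assume that importance weights have uniformly bounded variance, which fails for Gaussian policies with unrestricted means. They also identify the bias that arises when the weight of an old sample depends on later policies, and design their estimator to avoid it. Our weights do depend on later policies, and controlling that dependence is the main step of the proof. Both papers cover Markov decision processes, whereas we rely on one-step linear costs.

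\paragraph{Contextual bandits.}
Agnostic methods bound regret against a policy class by optimizing globally over it \citep{dudik2011,girard2025}. We use only the linear oracle and target stationarity. The reduction to online regression in Theorem~\ref{thm:plug} is in the spirit of \citet{foster2020}.

\paragraph{Linear estimation and adaptive data analysis.}
Our basic estimator combines the pseudoinverse estimator \citep{swaminathan2017} with the pooled weights of the balance heuristic \citep{veach1995}. It adds the query to the design matrix, as in \citet{azoury2001}. The log-determinant potential is standard \citep{abbasi2011}. Keeping an item with probability $1/n$ and multiplicity $n$ comes from online row sampling \citep{cohen2016}, and controlling adaptivity by description length appears in \citet{dwork2015}. To our knowledge, the hierarchy of buffers, in which a longer description is offset by a smaller residual, is new.

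\section{On-policy learning with multilevel replay}

Let $\calW\subset\R^{d_w}$ be compact, with a linear optimization oracle $w^\star(\hat c)\in\argmin_{w\in\calW}\hat c^\top w$. A known family $p_\theta(\cdot\mid x)$, $\theta\in\R^{d_\theta}$, defines the policy $\pi_\theta(\cdot\mid x)$ as the law of $w^\star(\hat c)$ for $\hat c\sim p_\theta(\cdot\mid x)$. In round $t$, an \emph{on-policy learner} first selects $\theta_t$ using the past. An independent pair $(x_t,c_t)$ is then drawn from an unknown distribution $\calD$. The learner sees $x_t$, plays $w_t\sim\pi_{\theta_t}(\cdot\mid x_t)$, and observes $y_t=c_t^\top w_t$. Our upper bounds use only this scalar, so they also hold under semi-bandit and full feedback.

Write $f^\star(x)=\E[c\mid x]$ and $\pi_\theta(h\mid x)=\E_{w\sim\pi_\theta(\cdot\mid x)}[h(w)]$. The mean decision is $\bar w_\theta(x)=\pi_\theta(w\mid x)$, its Jacobian in $\theta$ is $J_\theta(x)\in\R^{d_w\times d_\theta}$, and the second moment is $\Sigma_\theta(x)=\pi_\theta(ww^\top\mid x)$. The expected cost and its gradient are
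\[
V(\theta)=\E_x\bigl[f^\star(x)^\top\bar w_\theta(x)\bigr],\qquad
\nabla V(\theta)=\E_x\bigl[J_\theta(x)^\top f^\star(x)\bigr].
\]

\begin{assumption}[Bounded costs]\label{ass:bounded}
Almost surely, $|c^\top w|\le B$ for all $w\in\calW$.
\end{assumption}

\begin{assumption}[Smooth policies]\label{ass:smooth}
For every $x$ and every measurable $h:\calW\to[-1,1]$, the map $\theta\mapsto\pi_\theta(h\mid x)$ has an $L$-Lipschitz gradient.
\end{assumption}

Assumptions~2 and~3 of \citet{benslimane2026} give $\|c\|\le B_c$, $\|w\|\le B_\calW$, and $\int\|\nabla p_\theta-\nabla p_{\theta'}\|\,\mathrm d\hat c\le M_\nabla\|\theta-\theta'\|$. They imply ours with $B=B_cB_\calW$ and $L=M_\nabla$.

\begin{remark}[Gaussian policies]\label{rem:gauss}
Let $p_\theta(\cdot\mid x)$ be Gaussian with covariance $\sigma^2I$ and a mean whose Jacobian is $G$-bounded and $L_\mu$-Lipschitz. Differentiating the density gives Assumption~\ref{ass:smooth} with $L=\sqrt2G^2/\sigma^2+L_\mu/\sigma$. Coverage can still fail. Suppose that $\calW$ is a polytope, $d_w\ge2$, and both the mean and the cost model have a free intercept. As the policy intercept grows along a direction with unique minimizer $w_0$, $\E_x\Sigma_\theta(x)$ tends to the singular matrix $w_0w_0^\top$. Under bandit feedback, $2\E_x\Sigma_\theta(x)$ is a principal block of the regression Hessian, so no uniform strong convexity constant exists.
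\end{remark}

\paragraph{Conventions.}
Throughout, $T\ge3$, matrix norms are operator norms, and $C$ is an absolute constant that may change between occurrences. We often omit the argument $x$. The three theorems are stated for general $B$ and $L$. The algorithms and their analysis use the normalization
\begin{equation}\label{eq:norm}
B=L=1,\qquad \|w\|\le1\ \text{ on }\calW,\qquad \|c\|\le2d_w\ \text{ almost surely},
\end{equation}
which costs no generality (Appendix~\ref{app:reg}).

\subsection{Linear gradient estimation}

The matrices $\Sigma_\theta(x)$ and $J_\theta(x)$ do not depend on $\calD$, so they can be approximated by simulating the policy. We work with maps $S_\theta(x)$ and $D_\theta(x)$ such that
\begin{equation}\label{eq:maps}
\Sigma_\theta+T^{-2}I\preceq S_\theta\preceq\Sigma_\theta+3T^{-2}I,\qquad \|D_\theta-J_\theta\|\le T^{-1}.
\end{equation}
Appendix~\ref{app:main} constructs them from a sampler for $p_\theta$.

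A \emph{batch} of size $n$ at $\theta$ consists of $n$ triples $(x,w,y)$ obtained by playing $\pi_\theta$. A \emph{buffer} is a list of batches. Its design matrix is the function $\Lambda(x)=I+\sum nS_\theta(x)$, with the sum over its batches. Suppose we want $\E_x[R^\top f^\star]$ for a known matrix function $R(x)$. Given a positive definite $A(x)$, set
\begin{equation}\label{eq:step}
g=\sum_{s\in\text{buffer}}R(x_s)^\top\bigl(\Lambda(x_s)+A(x_s)\bigr)^{-1}w_sy_s,
\qquad R'=A(\Lambda+A)^{-1}R .
\end{equation}
Under $\pi_\theta$ we have $\E[wy\mid x]=\Sigma_\theta(x)f^\star(x)$. If $R$, $A$, and the batch parameters and sizes were fixed in advance, the mean of $g$ would therefore be $\E_x[(R-R')^\top f^\star]$, up to regularization. The \emph{residual} $R'$ is the part of the target that this buffer leaves unestimated.

\subsection{Multilevel gradient estimation}

In an online run, $\Lambda$ is selected using the same samples that it reweights. A union bound over its possible values grows with the number of batches. We therefore keep buffers at levels $\ell=1,2,\dots$ and pass the residual of each level to the next. Roughly, level $\ell$ holds $2^\ell$ batches and receives a residual of mean size $2^{-\ell}$. These two factors cancel in the error bound.

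\paragraph{Measuring the residual.}
The function
\[
\psi(\Lambda,A)=\frac{\tr(\Lambda^{-1}A)}{1+\tr(\Lambda^{-1}A)}\in[0,1)
\]
bounds the factor by which \eqref{eq:step} shrinks the target, in a suitable norm. When a sample $s$ is stored, it receives the permanent weight $\lambda_s=w_s^\top\Lambda(x_s)^{-1}w_s\in[0,1]$, where $\Lambda$ is the design matrix of its buffer just after its batch is added. Each iteration $i$ also records one separate context $\bar x_i$. With $\Gamma=d_w\log(1+4T)$, define the finite measure
\begin{equation}\label{eq:nu}
\nu_{i,\ell}=\frac1i\sum_{j\le i}\delta_{\bar x_j}+\frac1\Gamma\sum_{s\in\text{buffer }\ell+1}\lambda_s\delta_{x_s},
\end{equation}
and write $\nu_{i,\ell}(\cdot)$ for its integral. The first term serves to make the residual small in the population. The second makes it small on the samples that the next level will use.

\paragraph{Choosing batch sizes.}
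Let $\vartheta_i$ be the current iterate and $\Lambda_{i,\ell}$ the design matrix of buffer $\ell$. Here and in \eqref{eq:nu}, buffers are taken at the start of iteration $i$. Define
\begin{equation}\label{eq:n}
n_{i,\ell}=\min\bigl\{n\in\{1,\dots,T\}:\ \nu_{i,\ell}\bigl(\psi(\Lambda_{i,\ell},nS_{\vartheta_i})\bigr)\ge2^{-\ell}\bigr\},
\qquad A_{i,\ell}=n_{i,\ell}S_{\vartheta_i},
\end{equation}
with $n_{i,\ell}=T$ if the set is empty.

\subsection{Multilevel replay policy gradient algorithm}

Let $\calG$ be the set of points of norm at most $3T$ in the lattice $(T\sqrt{d_\theta})^{-1}\mathbb Z^{d_\theta}$, and let $K=d_wd_\theta\log^4T$. An iteration of Algorithm~\ref{alg:main} may last several rounds, all played with the current iterate. Thus $\theta_t=\vartheta_i$ whenever round $t$ belongs to iteration $i$. Play stops after round $T$. For the analysis only, we let the last iteration finish, and we write $N\le T$ for the number of iterations.

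\begin{algorithm}[ht]
\caption{Multilevel replay policy gradient}\label{alg:main}
\KwIn{Horizon $T$; $\vartheta_1=0$; empty buffers}
\For{$i=1,2,\dots$, as long as fewer than $T$ rounds have been played}{
 Play $\vartheta_i$ for one round, record its context $\bar x_i$, and set $R_{i,0}=D_{\vartheta_i}$\;
 \For{$\ell=1,2,\dots$, as long as $4^\ell K\le i$}{
  Compute $n_{i,\ell}$ and $A_{i,\ell}$ from \eqref{eq:n}\;
  Apply \eqref{eq:step} to buffer $\ell$ with $(R,A)=(R_{i,\ell-1},A_{i,\ell})$ to obtain $(g_{i,\ell},R_{i,\ell})$\;
  \lIf{$n_{i,\ell}=1$}{exit the inner loop}
 }
 Let $\ell_i\ge0$ be the number of levels visited\;
 Let $g_i$ be the projection of $\sum_{\ell\le\ell_i}g_{i,\ell}$ onto $\{g:\|g\|\le2\}$\;
 \For{$\ell=1,\dots,\ell_i$}{
  With probability $1/n_{i,\ell}$, play $\vartheta_i$ for $n_{i,\ell}$ rounds and append this batch to buffer $\ell$\;
 }
 Let $\vartheta_{i+1}$ be a lattice point nearest to $\vartheta_i-g_i$\tcp*{Policy update}
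}
\end{algorithm}

Each update moves the iterate by at most $3$, so all iterates lie in $\calG$. The functions $\Lambda_{i,\ell}$ and $R_{i,\ell}$ are evaluated only at contexts already observed.

\subsection{Convergence results}

The accuracy of the estimator does not depend on how the iterates are chosen.

\begin{proposition}[Cumulative gradient error]\label{prop:track}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:smooth}, with \eqref{eq:norm} and \eqref{eq:maps}, Algorithm~\ref{alg:main} satisfies
\[
\E\sum_{i=1}^N\|g_i-\nabla V(\vartheta_i)\|^2\le Cd_w^2d_\theta\log^8T .
\]
The same holds if the policy update is replaced by any rule that selects $\vartheta_{i+1}\in\calG$ from the past.
\end{proposition}

\begin{theorem}[Fast stationarity, agnostic variant]\label{thm:main}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:smooth}, Algorithm~\ref{alg:main} satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla V(\theta_t)\|^2\le C\,LB^2\,\frac{d_w^2d_\theta\log^9T}{T}.
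\]
This bound is achieved with $\mathrm{poly}(T,d_w,d_\theta)$ arithmetic operations, simulated draws from the models $p_\theta$, and calls to $w^\star$.
\end{theorem}

The policy of a uniformly random round thus has $\E\|\nabla V\|^2\le\epsilon^2$ after $\tO(\epsilon^{-2})$ rounds, compared with $\calO(\epsilon^{-4})$ in \citet{benslimane2026}. No density is evaluated, so the theorem applies to any generative model that satisfies Assumption~\ref{ass:smooth}, even if its likelihood is intractable.

A good cost model improves the dependence on dimension. Let $\calF$ be a class of maps with $\|f\|_\calW:=\sup_{x,\,w\in\calW}|f(x)^\top w|\le B$, and let $\calN$ be the size of a $(B/T)$-net of $\calF$ in this seminorm. Suppose that a regression method produces $f_t$ in the convex hull of $\calF$ from the first $t-1$ rounds. Its error on the decisions actually played is
\[
\Est_T=\sum_{t=1}^T\E\bigl[\bigl(w_t^\top(f_t(x_t)-f^\star(x_t))\bigr)^2\bigr].
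\]
The plug-in variant starts at $\theta_1=0$ and averages exact Jacobians over all past contexts:
\begin{equation}\label{eq:plug}
\theta_{t+1}=\theta_t-\frac1t\sum_{s\le t}J_{\theta_t}(x_s)^\top f_t(x_s).
\end{equation}

\begin{theorem}[Fast stationarity, plug-in variant]\label{thm:plug}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:smooth}, the update \eqref{eq:plug} satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla V(\theta_t)\|^2\le\frac{CL\log T}{T}\Bigl(\Est_T+B^2(d_\theta\log T+\log\calN)\Bigr).
\]
If $f^\star\in\calF$, exponential weights over the net achieves $\Est_T\le B^2(8\log\calN+1)$.
\end{theorem}

The cost models of \citet{benslimane2026} are Lipschitz in a parameter from a compact subset of $\R^{d_\phi}$. For such a class $\log\calN=\calO(d_\phi\log T)$, and realizability gives the rate $\calO((d_\theta+d_\phi)\log^2T/T)$ with no strong convexity.

\begin{theorem}[Lower bound]\label{thm:lower}
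For every integer $d\ge1$ and all $B,L>0$, there are a feasible set with $d_w=2d$, a policy class with $d_\theta=d$, and a family of distributions $\calD$ satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:smooth} with the following property. For every $T$ and every on-policy learner with bandit feedback, some member of the family has
\[
\frac1T\sum_{t=1}^T\E\|\nabla V(\theta_t)\|^2\ge\frac{LB^2d}{60\,T}\log\Bigl(1+\frac{T}{96d}\Bigr).
\]
The family satisfies realizability and coverage for a linear cost model with $d_\phi=2d$.
\end{theorem}

\paragraph{Scope of the analysis.}
The upper bounds concern new algorithms, and we claim no faster rate for the hybrid update of \citet{benslimane2026} or for its surrogate version. Their bound has no explicit dimension factor, so ours is smaller only once $T$ exceeds a polynomial in the dimensions. Algorithm~\ref{alg:main} stores its history and does much more computation per round than a stochastic gradient step. We have not optimized its running time or logarithmic factors, and we report no experiments. Exponential weights in Theorem~\ref{thm:plug} takes time proportional to $\calN$. As in the earlier work, the guarantee is stationarity in expectation, which does not imply global optimality.

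\section{Conclusion}

In fixed dimensions, the optimal on-policy stationarity rate for contextual linear optimization with bandit feedback is $T^{-1}$ up to logarithms. It can be reached in polynomial time with no cost model and no coverage condition. The exact dependence on dimension in the agnostic case remains open: our bounds leave a gap between $\min\{d_w,d_\theta\}$ and $d_w^2d_\theta$.

\appendix
\paragraph{Organization.}
Appendix~\ref{app:reg} derives the consequences of smoothness. Appendix~\ref{app:est} proves Proposition~\ref{prop:track}. Appendices~\ref{app:main}, \ref{app:plug} and~\ref{app:lower} prove the three theorems.

\section{Regularity of the policy class}\label{app:reg}

\paragraph{Normalization.}
Replacing $c$ by $c/B$ and $\theta$ by $\sqrt L\theta$ gives $B=L=1$ and divides squared gradient norms by $LB^2$. The span of $\calW$ can be found with $2d_w$ oracle calls: optimizing in both directions along a vector orthogonal to all points and normals found so far gives a new independent point or a new normal. Let $r$ be its dimension.

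For a compact set spanning $\R^r$, \citet{awerbuch2008} compute, in polynomial time and with polynomially many oracle calls, elements $b_1,\dots,b_r$ such that every element is $w=\sum_ja_j(w)b_j$ with $|a_j(w)|\le2$. Represent $w$ by $a(w)/(2\sqrt{d_w})$ and $c$ by $2\sqrt{d_w}\,(c^\top b_j)_j$, padded with zeros. This relabeling preserves $c^\top w$ and the policies. Since $|c^\top b_j|\le1$, it gives \eqref{eq:norm}.

\medskip
The next lemma replaces assumptions on the variance of the score. Its first step is the classical inequality for nonnegative smooth functions \citep{glaeser1963}.

\begin{lemma}[On-policy control of gradients]\label{lem:grad}
For all $\theta$, $x$ and measurable $h:\calW\to[-1,1]$,
\[
\|\nabla_\theta\pi_\theta(h\mid x)\|^2\le\min\Bigl\{2,\ 2\log(1+T)\bigl(\pi_\theta(h^2\mid x)+T^{-2}\bigr)\Bigr\}.
\]
Consequently $\|\nabla V\|^2\le2$, and $\|S_\theta^{-1/2}D_\theta\|^2\le\kappa:=4\log(1+T)+2$ at every context.
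\end{lemma}

\begin{proof}
Fix $x$. The probability $q(\theta)$ of a fixed subset of $\calW$ has a $\frac12$-Lipschitz gradient, since an indicator equals $(1+h')/2$ with $|h'|=1$. Hence
$0\le q(\theta-2\nabla q(\theta))\le q(\theta)-\|\nabla q(\theta)\|^2$.
In particular these gradients are bounded, so we may differentiate
$\pi_\theta(h)=\int_0^1[\pi_\theta(h>r)-\pi_\theta(h<-r)]\,\mathrm dr$ under the integral. This gives
\[
\|\nabla\pi_\theta(h)\|\le\int_0^1\sqrt{2\pi_\theta(|h|>r)}\,\mathrm dr\le\sqrt2 .
\]
By Cauchy--Schwarz, the square of the integral is at most
\[
2\int_0^1\frac{\mathrm dr}{r+1/T}\int_0^1(r+1/T)\,\pi_\theta(|h|>r)\,\mathrm dr
=2\log(1+T)\,\pi_\theta\bigl(h^2/2+|h|/T\bigr).
\]
The inequality $|h|/T\le(h^2+T^{-2})/2$ proves the first claim. Taking $h(w)=f^\star(x)^\top w$ bounds $\nabla V$. Taking $h(w)=u^\top w$ for a unit vector $u$ and using \eqref{eq:maps} gives
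$\|D_\theta^\top u\|^2\le2\|J_\theta^\top u\|^2+2T^{-2}\le\kappa\,u^\top S_\theta u$.
\end{proof}

\begin{lemma}[Inexact descent]\label{lem:descent}
Every sequence $z_{i+1}=z_i-v_i$ in $\R^{d_\theta}$ satisfies, for all $n$,
\[
\sum_{i\le n}\|\nabla V(z_i)\|^2\le4+\sum_{i\le n}\|v_i-\nabla V(z_i)\|^2 .
\]
\end{lemma}

\begin{proof}
Assumption~\ref{ass:smooth} with $h(w)=f^\star(x)^\top w$ shows that $\nabla V$ is $1$-Lipschitz. Therefore
\[
V(z_{i+1})-V(z_i)\le-\langle\nabla V(z_i),v_i\rangle+\tfrac12\|v_i\|^2
=\tfrac12\|v_i-\nabla V(z_i)\|^2-\tfrac12\|\nabla V(z_i)\|^2 .
\]
Sum over $i$ and use $|V|\le1$.
\end{proof}

\section{Online error analysis of the multilevel estimator}\label{app:est}

Since $\|g_i-\nabla V(\vartheta_i)\|\le4$, Proposition~\ref{prop:track} is immediate if $T<\max\{d_w,d_\theta\}$. We assume the contrary, so that $\log|\calG|\le Cd_\theta\log T$. At most $\log T$ levels are ever visited. A buffer holds fewer than $T$ samples at the start of any iteration, and fewer than $2T$ at the end of the run. As $\|S_\theta\|\le2$, every design matrix satisfies
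\begin{equation}\label{eq:logdet}
\log\det\Lambda(x)\le\Gamma\quad\text{for all }x .
\end{equation}

\begin{lemma}[Matrix inequalities]\label{lem:matrix}
Let $M_0=I$ and $M_k=M_{k-1}+A_k$ with $A_k\succeq0$. Then
\begin{enumerate}
\item[(i)] $\|A_k^{1/2}M_k^{-1}A_k^{1/2}\|\le\psi(M_{k-1},A_k)\le\tr(M_k^{-1}A_k)\le\log\det M_k-\log\det M_{k-1}$;
\item[(ii)] $\sum_{k>j}M_k^{-1}A_kM_k^{-1}\preceq M_j^{-1}$ for every $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In terms of the eigenvalues $a_r\ge0$ of $M_{k-1}^{-1}A_k$, the four quantities in (i) are
\[
\max_r\frac{a_r}{1+a_r}\le\frac{\sum_ra_r}{1+\sum_ra_r}\le\sum_r\frac{a_r}{1+a_r}\le\sum_r\log(1+a_r).
\]
For (ii), sum the identity $M_{k-1}^{-1}-M_k^{-1}=M_k^{-1}(A_k+A_kM_{k-1}^{-1}A_k)M_k^{-1}$ over $k>j$.
\end{proof}

Define the functions of the context $\psi_{i,0}=1$ and $\psi_{i,\ell}=\psi(\Lambda_{i,\ell},A_{i,\ell})$.

\begin{lemma}[Residual size]\label{lem:resid}
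For $1\le\ell\le\ell_i$, at every context,
\[
\|S_{\vartheta_i}^{-1/2}R_{i,\ell}\|\le\|S_{\vartheta_i}^{-1/2}R_{i,\ell-1}\|\le\sqrt\kappa\,\psi_{i,\ell-1}.
\]
For $2\le\ell\le\ell_i$, also $\nu_{i,\ell-1}(\psi_{i,\ell-1})\le4\cdot2^{-\ell}$.
\end{lemma}

\begin{proof}
Let $Z_\ell=S_{\vartheta_i}^{-1/2}R_{i,\ell}$. Because $A_{i,\ell}$ is a multiple of $S_{\vartheta_i}$, the residual update reads
\[
Z_\ell=A_{i,\ell}^{1/2}(\Lambda_{i,\ell}+A_{i,\ell})^{-1}A_{i,\ell}^{1/2}Z_{\ell-1}.
\]
Lemma~\ref{lem:matrix}(i) gives $\|Z_\ell\|\le\psi_{i,\ell}\|Z_{\ell-1}\|$, and Lemma~\ref{lem:grad} gives $\|Z_0\|\le\sqrt\kappa$. This proves the first claim. If level $\ell\ge2$ is visited, then $n=n_{i,\ell-1}\ge2$, so $n-1$ failed the test in \eqref{eq:n} at level $\ell-1$. Now use $\psi(\Lambda,nS)\le2\psi(\Lambda,(n-1)S)$.
\end{proof}

\begin{lemma}[Buffer size]\label{lem:size}
With probability at least $1-1/T$, for every $\ell$, the weights $\lambda_s$ in buffer $\ell$ sum to at most $4\Gamma$, and the buffer has at most $m_\ell:=\lfloor1+2^\ell\Gamma(5+\log T)\rfloor$ batches.
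\end{lemma}

\begin{proof}
Fix $\ell$ and let $M_k=M_{k-1}+A_k$ be the design matrix after the $k$th batch. This function is determined before the batch is drawn. Given the past, a weight in that batch therefore has mean $\bar\lambda_s=\E_x\tr(M_k^{-1}\Sigma_\theta)$, where $\theta$ is the parameter of the batch. By Lemma~\ref{lem:matrix}(i) and \eqref{eq:logdet},
\[
\sum_s\bar\lambda_s\le\E_x\sum_k\tr(M_k^{-1}A_k)\le\Gamma .
\]
Since $e^z\le1+2z$ on $[0,1]$, the partial products of $\exp(\lambda_s-2\bar\lambda_s)$ form a supermartingale. By Markov's inequality, $\sum_s\lambda_s\le2\Gamma+2\log T\le4\Gamma$ with probability at least $1-T^{-2}$. Take a union bound over levels.

On this event, every $\nu_{i,\ell}$ is dominated by the single measure
\[
\bar\nu=\sum_{j\le N}\frac1j\delta_{\bar x_j}+\frac1\Gamma\sum_{s\in\text{final buffer }\ell+1}\lambda_s\delta_{x_s},
\]
whose mass is at most $5+\log T$. By \eqref{eq:n}, each batch of size less than $T$ has $\bar\nu(\psi(M_{k-1},A_k))\ge2^{-\ell}$. On the other hand, $\sum_k\psi(M_{k-1},A_k)\le\Gamma$ at every context. So there are at most $2^\ell\Gamma(5+\log T)$ such batches. A batch of size $T$ can occur only in the last iteration.
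\end{proof}

\paragraph{Records.}
We realize the randomness as follows. Draw $\bar x_1,\dots,\bar x_T$ in advance. Independently, for every level $\ell$, position $k\le T$ and $\theta\in\calG$, draw a sequence of $T$ independent triples $(x,w,y)$ under $\pi_\theta$. If the $k$th batch of buffer $\ell$ has parameter $\theta$ and size $n$, it reads the first $n$ triples of sequence $(\ell,k,\theta)$. Each sequence is selected before it is read and is read at most once, so the law of the run is unchanged.

The \emph{label} of iteration $i$, and of every batch collected in it, is $(i,\vartheta_i,n_{i,1},\dots,n_{i,\ell_i})$. The number $Q$ of possible labels satisfies $\log(Q+1)\le Cd_\theta\log^2T$. A \emph{record of depth $\ell$} is a possible value of the label sequences of buffers $1,\dots,\ell$, with lengths at most $m_1,\dots,m_\ell$. A record contains no samples. Since $\sum_{l\le\ell}m_l\le C2^\ell d_w\log^2T$, there is an absolute constant $C_0$ such that $H_\ell:=C_02^\ell K$ satisfies
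\begin{equation}\label{eq:count}
e^{H_\ell}\ge T^2\cdot Q\cdot5^{m_\ell d_\theta}\cdot\#\{\text{records of depth }\ell\}.
\end{equation}
Below, $\E_x$ integrates over a fresh context with the run held fixed.

\begin{lemma}[Population residual size]\label{lem:pop}
With probability at least $1-2/T$, the conclusions of Lemma~\ref{lem:size} hold and $\E_x\psi_{i,\ell-1}\le C2^{-\ell}$ for all $i\le N$ and $1\le\ell\le\ell_i$.
\end{lemma}

\begin{proof}
Fix $i$ and a function $\varphi$ with values in $[0,1]$. From $e^{-z}\le1-z/2$ on $[0,1]$ we get $\E_xe^{-\varphi}\le e^{-\E_x\varphi/2}$. Hence, with probability at least $1-e^{-H_\ell}$,
\[
\E_x\varphi\le\frac2i\sum_{j\le i}\varphi(\bar x_j)+\frac{2H_\ell}i .
\]
On the event of Lemma~\ref{lem:size}, the pair $(i,\psi_{i,\ell})$ is determined by a record of depth $\ell$ and the label of iteration $i$. By \eqref{eq:count}, the display holds for all such pairs and all levels, except with probability $1/T$. A visited level has $i\ge4^\ell K$, so
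$\E_x\psi_{i,\ell}\le2\nu_{i,\ell}(\psi_{i,\ell})+2C_02^{-\ell}$.
For $\ell\ge2$, apply this at level $\ell-1$ and use Lemma~\ref{lem:resid}. The case $\ell=1$ is trivial.
\end{proof}

The error of level $\ell$ in iteration $i$ is
\[
e_{i,\ell}=g_{i,\ell}-\E_x\bigl[(R_{i,\ell-1}-R_{i,\ell})^\top f^\star\bigr].
\]
Let $\calI_\ell$ be the set of iterations that append a batch to buffer $\ell$. The next lemma bounds the errors of these iterations jointly, so that the union bound over records is paid only once.

\begin{lemma}[Error at stored iterations]\label{lem:stored}
With probability at least $1-3/T$, the conclusions of Lemma~\ref{lem:pop} hold and, for every $\ell$,
\[
\sum_{i\in\calI_\ell}n_{i,\ell}\|e_{i,\ell}\|^2\le Cd_w^2d_\theta\log^6T .
\]
\end{lemma}

\begin{proof}
\emph{A fixed record.} Fix a record of depth $\ell$, and let $i_1<\dots<i_m$ be the iterations it lists for buffer $\ell$. For $l\le\ell$, the function $\Lambda_{i_k,l}$ is determined by the labels in buffer $l$ with index less than $i_k$, and $A_{i_k,l}$ is determined by the label of $i_k$. The record therefore determines
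\[
n_k=n_{i_k,\ell},\quad A_k=A_{i_k,\ell},\quad M_k=I+\sum_{j\le k}A_j,\quad R_k=R_{i_k,\ell-1},\quad\varphi_k=\psi_{i_k,\ell-1}.
\]
By Lemma~\ref{lem:resid}, we can write $\sqrt{n_k}R_k=A_k^{1/2}Z_k$ with $\|Z_k\|^2\le\kappa\varphi_k\le\kappa$ pointwise. The record also specifies which of the pre-drawn triples form each batch, and these triples are independent. Define
\[
\hat g_k=\sum_{j<k}\ \sum_{s\in\text{batch }j}R_k(x_s)^\top M_k(x_s)^{-1}w_sy_s,\qquad
\bar g_k=\E_x\Bigl[R_k^\top M_k^{-1}\sum_{j<k}n_j\Sigma_{\vartheta_{i_j}}f^\star\Bigr].
\]
Then $\E\hat g_k=\bar g_k$. This expectation, like those of $X_s$ below, is over the pre-drawn triples with the record as a fixed index. We never condition on the record being realized.

For a unit vector $\alpha=(\alpha_1,\dots,\alpha_m)\in\R^{md_\theta}$ and $s$ in batch $j$, let
\[
X_s=y_s\sum_{k>j}\bigl\langle Z_k\alpha_k,\ A_k^{1/2}M_k^{-1}w_s\bigr\rangle,
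\]
with the matrices evaluated at $x_s$. The $X_s$ are independent, and $\sum_sX_s=\sum_k\sqrt{n_k}\langle\alpha_k,\hat g_k\rangle$. Cauchy--Schwarz, $|y_s|\le1$ and Lemma~\ref{lem:matrix}(ii) give
\begin{equation}\label{eq:X}
X_s^2\le\kappa\,\bigl(w_s^\top M_j(x_s)^{-1}w_s\bigr)\sum_{k>j}\|\alpha_k\|^2\varphi_k(x_s).
\end{equation}

\emph{Concentration.} We use a self-normalized bound of the type in \citet{delyon2009}. For all real $z$, $e^{z-z^2}\le1+z+z^2$. Indeed, $e^z\le1+z+z^2$ for $z\le1$, and the left side is below $1$ for $z>1$. Thus $\E e^{\eta X_s-\eta^2X_s^2}\le e^{\eta\E X_s+\eta^2\E X_s^2}$ for $\eta>0$. By Markov's inequality, with probability at least $1-e^{-H_\ell}$,
\begin{equation}\label{eq:conc}
\sum_s(X_s-\E X_s)\le\eta\sum_s(X_s^2+\E X_s^2)+H_\ell/\eta .
\end{equation}
Take the deterministic value $\eta=\sqrt{H_\ell/v_\ell}$, where $v_\ell=\kappa\Gamma2^{-\ell}$. The unit sphere of $\R^{md_\theta}$ has a $\frac12$-net of size at most $5^{md_\theta}$. By \eqref{eq:count}, except with probability $1/T$, inequality \eqref{eq:conc} holds for all levels, all records and all net points.

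\emph{The realized record.} Intersect this event with that of Lemma~\ref{lem:pop}. The final label sequences of the run then form a record. For this record, $\hat g_k=g_{i_k,\ell}$, and the quadratic form in \eqref{eq:X} equals $\lambda_s$. Batches $1,\dots,k-1$ are exactly the contents of buffer $\ell$ at the start of iteration $i_k$. For $\ell\ge2$, \eqref{eq:X}, \eqref{eq:nu} and Lemma~\ref{lem:resid} give
\[
\sum_sX_s^2\le\kappa\Gamma\sum_k\|\alpha_k\|^2\nu_{i_k,\ell-1}(\varphi_k)\le4v_\ell .
\]
For $\ell=1$, Lemma~\ref{lem:size} gives $\sum_sX_s^2\le4\kappa\Gamma=8v_1$. Integrating \eqref{eq:X} and using Lemma~\ref{lem:matrix}(i), \eqref{eq:logdet} and Lemma~\ref{lem:pop}, we also obtain
\[
\sum_s\E X_s^2\le\kappa\sum_k\|\alpha_k\|^2\,\E_x\Bigl[\varphi_k\sum_{j<k}\tr(M_j^{-1}A_j)\Bigr]\le Cv_\ell .
\]
So the right side of \eqref{eq:conc} is at most $C\sqrt{v_\ell H_\ell}$. The norm of a vector is at most twice its largest inner product with a net point, and hence
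\begin{equation}\label{eq:noise}
\sum_kn_k\|\hat g_k-\bar g_k\|^2\le Cv_\ell H_\ell\le C\kappa\Gamma K\le Cd_w^2d_\theta\log^6T .
\end{equation}

\emph{Regularization bias.} By \eqref{eq:step}, $(R_{i_k,\ell-1}-R_{i_k,\ell})^\top=R_k^\top M_k^{-1}M_{k-1}$. Therefore
\[
e_{i_k,\ell}=\hat g_k-\bar g_k-\E_x\bigl[R_k^\top M_k^{-1}(I+U_k)f^\star\bigr],\qquad
U_k=\sum_{j<k}n_j(S_{\vartheta_{i_j}}-\Sigma_{\vartheta_{i_j}}),
\]
and $\|U_k\|\le3/T$ by \eqref{eq:maps}. At every context, Lemma~\ref{lem:matrix}(ii) with $j=0$ gives
\[
\sum_kn_k\|R_k^\top M_k^{-1}f^\star\|^2\le\kappa\sum_k\|A_k^{1/2}M_k^{-1}f^\star\|^2\le\kappa\|f^\star\|^2\le4\kappa d_w^2 .
\]
Since $\|R_k\|^2\le2\kappa$ and $\sum_kn_k\le2T$, we also have $\sum_kn_k\|R_k^\top M_k^{-1}U_kf^\star\|^2\le C\kappa d_w^2/T$. Jensen's inequality and \eqref{eq:noise} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
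The residuals telescope:
\[
\sum_{\ell\le\ell_i}g_{i,\ell}-\nabla V(\vartheta_i)=e_{i,0}+\sum_{\ell=1}^{\ell_i}e_{i,\ell},\qquad
e_{i,0}:=\E_x\bigl[(D_{\vartheta_i}-J_{\vartheta_i}-R_{i,\ell_i})^\top f^\star\bigr].
\]
Let $\xi_{i,\ell}=\min\{16,\|e_{i,\ell}\|^2\}$ if $i\le N$ and $0\le\ell\le\ell_i$, and let $\xi_{i,\ell}=0$ otherwise. Since $\|\nabla V\|\le2$, the projection defining $g_i$ does not increase the error and caps it at $4$. Hence
\begin{equation}\label{eq:split}
\|g_i-\nabla V(\vartheta_i)\|^2\le(1+\log T)\sum_{0\le\ell\le\log T}\xi_{i,\ell}.
\end{equation}
It suffices to show $\E\sum_i\xi_{i,\ell}\le Cd_w^2d_\theta\log^6T$ for each $\ell$.

\emph{Levels $\ell\ge1$.} Both $\xi_{i,\ell}$ and $n_{i,\ell}$ are determined before the coins of iteration $i$ are tossed. If level $\ell$ is visited, then $i\in\calI_\ell$ with conditional probability $1/n_{i,\ell}$. Thus
\[
\E\sum_i\xi_{i,\ell}=\E\sum_{i\in\calI_\ell}n_{i,\ell}\,\xi_{i,\ell}.
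\]
The sum on the right never exceeds $32T$, and Lemma~\ref{lem:stored} bounds it except with probability $3/T$. This gives the claim.

\emph{The final residual.} Work on the event of Lemma~\ref{lem:pop}. We have $\|S_\theta^{1/2}f^\star\|^2\le1+12d_w^2/T^2\le13$. Lemmas~\ref{lem:resid} and~\ref{lem:pop}, or Lemma~\ref{lem:grad} when $\ell_i=0$, then give
\[
\|e_{i,0}\|\le2d_w/T+C\sqrt\kappa\,2^{-\ell_i}.
\]
The inner loop ends for one of two reasons. If $4^{\ell_i+1}K>i$, then $4^{-\ell_i}\le4K/i$. Otherwise $n_{i,\ell_i}=1$, so $i\in\calI_{\ell_i}$ with certainty, and this happens at most $m_\ell$ times with $\ell_i=\ell$. Consequently
\[
\sum_{i\le N}4^{-\ell_i}\le4K(1+\log T)+\sum_{\ell\ge1}m_\ell4^{-\ell}\le CK\log T ,
\]
and $\sum_i\xi_{i,0}\le Cd_wd_\theta\log^6T$. Off the event, which has probability at most $2/T$, the sum is at most $16T$. Substituting into \eqref{eq:split} proves the proposition. The argument used only that each $\vartheta_i$ lies in $\calG$ and is selected from the past.
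\end{proof}

\section{Convergence analysis: agnostic variant}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Rate.} Suppose first that maps satisfying \eqref{eq:maps} are available. Rounding changes each step by at most $1/(2T)$, so Lemma~\ref{lem:descent} gives
\[
\sum_{i\le N}\|\nabla V(\vartheta_i)\|^2\le5+2\sum_{i\le N}\|g_i-\nabla V(\vartheta_i)\|^2 .
\]
Given everything that precedes its coin tosses, iteration $i$ lasts $1+\ell_i\le1+\log T$ rounds in expectation. Each of the first $T$ rounds belongs to some iteration $i\le N$. By Proposition~\ref{prop:track},
\[
\E\sum_{t\le T}\|\nabla V(\theta_t)\|^2\le(1+\log T)\,\E\sum_{i\le N}\|\nabla V(\vartheta_i)\|^2\le Cd_w^2d_\theta\log^9T .
\]
Undoing the normalization multiplies this by $LB^2$.

\emph{Implementation by simulation.} To evaluate the maps at $(\theta,x)$, simulate decisions in context $x$ at $\theta$ and at each $\theta+\delta\mathbf e_j$, where $\delta=1/(T\sqrt{d_\theta})$ and $\mathbf e_j$ is the $j$th coordinate vector. Let $S_\theta(x)$ be the empirical second moment at $\theta$ plus $2T^{-2}I$. Let the columns of $D_\theta(x)$ be the forward difference quotients of the empirical means.

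By Hoeffding's inequality applied entrywise, polynomially many draws put the second moment within $T^{-2}$ and every mean within $\delta^2/4$ of its true value, except with probability $T^{-3}$. Each column of $D_\theta(x)$ then has error at most $\delta/2$ from sampling and, by Assumption~\ref{ass:smooth}, at most $\delta/2$ from differencing. So \eqref{eq:maps} holds. We cache the result for each pair of an iterate and a round. There are at most $T^2$ such pairs, and each uses fresh randomness when first evaluated. All evaluations therefore succeed with probability at least $1-1/T$.

To analyze this version, append to each context an independent simulation seed for every $\theta\in\calG$. The extended contexts are i.i.d., the policies and costs ignore the seeds, and the simulated maps are deterministic functions of the extended context. Wherever these maps violate \eqref{eq:maps}, redefine them as $\Sigma_\theta+T^{-2}I$ and $J_\theta$. The rate proved above applies to the run with the corrected maps. That run agrees with the implemented one over the first $T$ rounds with probability at least $1-1/T$. Since $\|\nabla V\|^2\le2$, the expected cumulative criteria differ by at most $2$. Seeds are generated only when needed, and all remaining work consists of polynomially many matrix operations at observed contexts.
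\end{proof}

\section{Convergence analysis: plug-in variant}\label{app:plug}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
Normalize so that $B=L=1$. Let $G(\theta,f)=\E_x[J_\theta^\top f]$, and let $\hat G_t(\theta,f)$ be its empirical version on $x_1,\dots,x_t$. By Lemma~\ref{lem:grad}, $\|J_\theta(x)^\top f(x)\|\le\sqrt2\|f\|_\calW$. In particular $\|\theta_t\|\le2T$. When $\|f\|_\calW\le1$, the map $\theta\mapsto J_\theta(x)^\top f(x)$ is $1$-Lipschitz by Assumption~\ref{ass:smooth}.

\emph{Sampling error.} Take a $(1/T)$-net of $\{\|\theta\|\le2T\}$, the net of $\calF$, and a $\frac12$-net of the unit sphere of $\R^{d_\theta}$. Their sizes are at most $(5T^2)^{d_\theta}$, $\calN$ and $5^{d_\theta}$. By Hoeffding's inequality, a union bound and the two Lipschitz estimates, with probability at least $1-1/T$,
\[
\|\hat G_t(\theta,f)-G(\theta,f)\|^2\le\frac{C(d_\theta\log T+\log\calN)}t
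\]
for all $t\le T$, $\|\theta\|\le2T$ and $f\in\calF$. The left side is convex in $f$, so the bound extends to the convex hull. The left side is also at most $8$ in all cases.

\emph{Model error.} Apply Lemma~\ref{lem:grad} at each $x$ to $h(w)=w^\top(f_t(x)-f^\star(x))/2$. By Jensen's inequality,
\[
\|G(\theta_t,f_t)-\nabla V(\theta_t)\|^2\le2\log(1+T)\Bigl(\E_{x,\,w\sim\pi_{\theta_t}}\bigl[(w^\top(f_t(x)-f^\star(x)))^2\bigr]+4T^{-2}\Bigr).
\]
Both $\theta_t$ and $f_t$ are fixed before round $t$. The expectations of the right sides therefore sum to $2\log(1+T)(\Est_T+4/T)$. Lemma~\ref{lem:descent} with $v_t=\hat G_t(\theta_t,f_t)$ now gives the first claim.

\emph{Exponential weights.} This step is standard \citep[Chapter~3]{cbl2006}. Give each $f$ in the net the weight $\exp(-\frac18\sum_{s<t}(y_s-w_s^\top f(x_s))^2)$, and let $f_t$ be the weighted average. For $|y|\le1$, the map $z\mapsto e^{-(y-z)^2/8}$ is concave on $[-1,1]$. So round $t$ multiplies the total weight by at most $\exp(-(y_t-w_t^\top f_t(x_t))^2/8)$. It follows that the cumulative squared loss of $(f_t)$ exceeds that of any net element by at most $8\log\calN$.

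Given the past and $(x_t,w_t)$, the mean of $y_t$ is $w_t^\top f^\star(x_t)$. Hence the expected excess loss of a predictor over $f^\star$ equals its mean squared prediction error. Comparing with a net element within $1/T$ of $f^\star$ gives $\Est_T\le8\log\calN+1/T$.
\end{proof}

\section{Lower bound}\label{app:lower}

We use the van Trees inequality \citep{gill1995} in the following form. Let a scalar $u$ have a smooth prior density on a compact interval that vanishes at the endpoints and has Fisher information $\mathsf I_0$. Let the data take finitely many values, with positive probabilities that are smooth in $u$, and with Fisher information at most $\mathsf I$. Then every estimator satisfies $\E(\hat u-u)^2\ge1/(\mathsf I_0+\mathsf I)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By rescaling, it suffices to treat $B=1$ and $L=1/(2d)$.

\emph{Instances.} There is a single context, and $\calW=\{\pm\mathbf e_1,\dots,\pm\mathbf e_{2d}\}$. For $j\le d$, let
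\[
\pi_\theta(\pm\mathbf e_{2j-1})=\frac{1\pm\frac12\cos\theta^{(j)}}{4d},\qquad
\pi_\theta(\pm\mathbf e_{2j})=\frac{1\pm\frac12\sin\theta^{(j)}}{4d},
\]
where $\theta^{(j)}$ is the $j$th coordinate of $\theta$. This policy is induced by $p_\theta=\sum_w\pi_\theta(w)q_w$, where $q_w$ is a fixed density on a small ball around $-w$. For $|h|\le1$, the Hessian of $\pi_\theta(h)$ is diagonal with entries of size at most $2\sqrt2/(8d)\le L$. So Assumption~\ref{ass:smooth} holds.

For $u\in[-\pi/4,\pi/4]^d$, let $c$ have independent $\pm1$ coordinates with $\E c_{2j-1}=\frac12\cos u_j$ and $\E c_{2j}=\frac12\sin u_j$. Assumption~\ref{ass:bounded} holds, and the model $f_\phi=\phi\in[-1,1]^{2d}$ contains $f^\star$. Its regression Hessian is $2\Sigma_\theta=I/d$ for every $\theta$, so coverage holds. Finally,
\[
V(\theta)=\frac1{8d}\sum_j\cos(\theta^{(j)}-u_j),\qquad
\|\nabla V(\theta)\|^2=\frac1{64d^2}\sum_j\sin^2(\theta^{(j)}-u_j).
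\]

\emph{Information.} Draw the $u_j$ independently with density $\frac4\pi\cos^2(2u_j)$, for which $\mathsf I_0=16$. Fix $j$. Condition on the other coordinates of $u$ and on the learner's internal randomness, including that used to draw $\hat c$ given $w$. The likelihood of the decisions and costs depends on $u_j$ only through the conditional probabilities of the costs, and the scores of different rounds are martingale differences.

A $\pm1$ variable with mean $m(u_j)$ has Fisher information $m'(u_j)^2/(1-m(u_j)^2)$. Each coordinate of $c$ is observed with probability $1/(2d)$ in every round. Each round thus contributes information at most
\[
\frac1{2d}\cdot\frac43\cdot\frac{\sin^2u_j+\cos^2u_j}4=\frac1{6d}.
\]

\emph{Reduction to estimation.} Let $\hat u\in[-\pi/2,\pi/2)$ equal $\theta_t^{(j)}$ modulo $\pi$. It depends only on the first $t-1$ rounds. We have $|\hat u-u_j|\le3\pi/4$, and $|\sin z|\ge0.3|z|$ on this range. The van Trees inequality gives
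\[
\E\sin^2(\theta_t^{(j)}-u_j)\ge\frac{0.09}{16+(t-1)/(6d)}=\frac{0.54\,d}{96d+t-1}.
\]
Summing over $j$ and using $Ld=1/2$, we obtain
\[
\E\|\nabla V(\theta_t)\|^2\ge\frac{0.54}{64(96d+t-1)}\ge\frac{Ld}{60(96d+t-1)}.
\]
The sum over $t\le T$ is at least $\frac{Ld}{60}\log(1+T/(96d))$. This holds on average over the prior, and hence for some $u$.
\end{proof}

\end{document}
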